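# Clustering Two Translates of an Unknown Distribution in High Dimensions: Tail Thresholds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Ma and Zhang showed that, for two well-separated Gaussian clusters in $\mathbb R^p$, an $s$-sparse discriminant vector can be estimated from $n$ unlabeled observations at the supervised rate $\sqrt{s\log p/n}$. We determine how far this extends when the clusters are translates of an unknown distribution, with no symmetry or shape assumption. The answer depends on an index $\vartheta$ that compares the exponential tail of the noise with the imbalance of the clusters. Assume a well-conditioned covariance, bounded kurtosis, a sufficiently large constant separation, $s^2\log p=o(n)$ and two mild growth conditions. The minimax rate is then $\sqrt{s\log p/n}$ for $\vartheta\ge2$, but $(s\log p/n)^{1-1/\vartheta}$ for $1<\vartheta<2$. At $\vartheta=1$ no estimator converges faster than $1/\log n$, and for $\vartheta<1$ the discriminant direction is not identifiable. With labels, the rate $\sqrt{s\log p/n}$ is attainable for every $\vartheta>0$.

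We also study weak separation. In shrinking neighborhoods of a Gaussian mixture with Mahalanobis distance $\Delta\le1$, we find the minimax error up to constants that depend neither on $\Delta$ nor on the weights. For equal weights it is $e^{\pi^2/(2\Delta^2)}\sqrt{s\log p/n}$.

*MSC 2020 subject classifications:* Primary 62H30; secondary 62C20, 62G05.

*Keywords and phrases:* High-dimensional clustering, location mixture, sparse discriminant vector, minimax lower bound, identifiability.

## 1. Introduction

Model-based clustering usually assumes Gaussian clusters. In supervised discriminant analysis this assumption is largely a convenience, because class means and covariances can be estimated under weak moment conditions. Without labels, the assumed shape is what separates variation between clusters from variation within them. It is therefore unclear which guarantees survive when the shape is unknown.

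We consider $n$ independent copies of
$$Z=\mu+Y\delta+W\in\mathbb R^p,\qquad Y\sim\mathrm{Bernoulli}(\omega).\tag{1.1}$$
The label $Y$ is not observed. The noise $W$ is independent of $Y$ and has mean zero and covariance $\Sigma$. The parameter $\theta$ consists of $\omega,\mu,\delta$ and the law of $W$. Put
$$\beta=\Sigma^{-1}\delta,\qquad \Delta^2=\delta^\top\beta,\qquad L=\log\frac{1-\omega}{\omega}.$$
Our targets are the discriminant vector $\beta$, assumed $s$-sparse, and Fisher's rule
$$G_\theta(z)=1\{\beta^\top(z-\mu-\delta/2)\ge L\}.\tag{1.2}$$

For Gaussian $W$, Cai, Ma and Zhang [7] proposed CHIME, an EM algorithm built on the direct estimation of $\beta$ in [6, 17]. Suppose that $\Delta$ exceeds a large constant, that $s^2\log p=o(n)$, and that the initialization is good. Then CHIME estimates $\beta$ at the optimal rate $\sqrt{s\log p/n}$, and its excess mis-clustering error is of order $s\log p/n$. Thus losing the labels costs only a constant factor.

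We find the tail condition under which this conclusion holds for unknown noise, and the rate when that condition fails. Let $r<1$ be the smallest permitted ratio of the two weights. Roughly, the noise has tail index $\vartheta$ if it travels $k$ times the distance between the centers with probability $O(r^{\vartheta k})$. Over the parameter space of Section 3, under its growth condition (C1) and separation condition (C2), the minimax error for $\beta$ is of order
$$\psi_n=\begin{cases}\sqrt{s\log p/n},&\vartheta\ge2,\\[2pt] (s\log p/n)^{1-1/\vartheta},&1<\vartheta<2.\end{cases}\tag{1.3}$$
Under an additional density bound, $\psi_n$ is also the minimax rate for the probability of disagreeing with Fisher's rule. At $\vartheta=1$ the error is at least of order $1/\log n$. For $\vartheta<1$, two different discriminant directions can produce the same distribution of $Z$.

The positive part includes all log-concave noise, for which our procedure runs in polynomial time and needs no initial value. The negative part holds at every fixed separation, however large. It shows that labels can change the exponent of the rate even when the noise has exponential tails.

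The lower bound has a simple explanation. A change of size $\eta$ in $\delta$ can be cancelled by adding to the noise an alternating train of echoes at $\delta,2\delta,\dots$, of sizes $\eta r,\eta r^2,\dots$. The noise must remain a probability distribution, so the $k$th echo has to fit under a tail of mass $r^{\vartheta k}$. The train can be continued until $\eta r^K\approx r^{\vartheta K}$, and its uncancelled end has probability $\eta^{\vartheta/(\vartheta-1)}$. Equating this with $s\log p/n$ gives the second line of (1.3).

Earlier theory for sparse clustering [1, 2, 7, 19] concerns Gaussian components. Zhang et al. [21] extend CHIME to mixtures that become Gaussian after coordinatewise monotone transformations. Without sparsity, elliptical components are treated in [20], and components satisfying a transportation inequality in [11]. On the line, model (1.1) is known to be unidentifiable without restrictions. It has been studied under symmetry of $W$ [4, 5, 14] and under dependence between successive labels [13]. We know of no earlier minimax result for (1.1) in which only the moments and tails of the noise are restricted.

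Several of our ingredients have precedents. The alternating series that inverts a two-point mixture appears in Bordes, Mottelet and Vandekerkhove [4]. Zeros of transforms are a classical tool in blind deconvolution [8, 15], and they enter the identifiability proof of [13]. Trimming is standard in mean estimation [16], where the exponent $1-1/\vartheta$ arises for variables with only $\vartheta$ moments [9, 12]. Those lower bounds do not apply here, since $Z$ has all moments and every alternative must be an exact mixture of two translates.

Section 2 describes the procedure. Section 3 gives the upper and lower bounds, Section 4 treats weak separation, and Section 5 contains the proofs.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_\Sigma^2=w^\top\Sigma w$, and $\|w\|_{(s)}=\max_{|S|=s}\|w_S\|$. The coordinate vectors are $e_1,\dots,e_p$, and $i=\sqrt{-1}$. The positive constants $c,C$ may change from line to line. Let
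$$\bar\mu=\mathbb EZ,\qquad T=\mathrm{Cov}(Z)=\Sigma+\omega(1-\omega)\delta\delta^\top .$$

The sample is split into at most five equal folds. We let each fold have an even size $n$, which affects only constants. On a given fold, $\bar Z$ is the sample mean and
$$\hat T=n^{-1}\sum_{j\le n/2}(Z_{2j}-Z_{2j-1})(Z_{2j}-Z_{2j-1})^\top .$$

### 2.1. The translation mixture model

Exchanging the labels changes the sign of $\beta$. We therefore use the losses
$$\mathrm{dist}(\hat\beta,\beta)=\min_\pm\|\hat\beta\pm\beta\|,\qquad \mathrm{dis}_\theta(G)=\min\{\mathbb P_\theta(G\ne G_\theta),\ \mathbb P_\theta(G=G_\theta)\},$$
where the rules are evaluated at a new observation. The second loss was used in [1, 7]. The mis-clustering error $\mathrm{err}(G)$ is defined in the same way, with $Y$ in place of $G_\theta$. For non-Gaussian noise, $G_\theta$ need not minimize it.

Fix $u\in\mathbb R^p$ with $g=u^\top\delta>0$, a center $u_0\in\mathbb R$, and $\varepsilon>0$. Put $X=u^\top Z-u_0$. For $z\in\mathbb C$ and $\|v\|\le1$, define
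$$F_v(z)=\mathbb E e^{zX+i\varepsilon v^\top Z},\qquad N_v(z)=\mathbb Ee^{zu^\top W+i\varepsilon v^\top W},\qquad z_v=\frac{L+i\pi-i\varepsilon v^\top\delta}{g}.$$
Independence of $Y$ and $W$ gives
$$F_v(z)=(1-\omega)\,e^{z(u^\top\mu-u_0)+i\varepsilon v^\top\mu}\,\{1-e^{g(z-z_v)}\}\,N_v(z).\tag{2.1}$$
Whenever the expectations exist, $F_v$ vanishes at $z_v$, whatever the law of $W$. The root $z_0$ determines $g$ and $\omega$, and $z_0-z_v$ determines $v^\top\delta$. Since $v$ enters through a factor of modulus one, changing $v$ places no further demand on the tails.

### 2.2. A clustering procedure based on complex zeros

A *pilot* is a triple $(u,\ell,u_0)$, where $u$ is a rough estimate of $\beta/\Delta^2$ and $\ell$ is a rough estimate of $L$. For $\rho\in(0,1]$, let $\mathbb D$ be the closed disc with center $\ell+i\pi$ and radius $\rho$.

**Algorithm 1.** The inputs are a fold, a pilot, constants $\rho,\varepsilon$, a finite set $\mathcal V$ of unit vectors, an integer $d$, and a penalty $\lambda_n$.

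1. Put $X_j=u^\top Z_j-u_0$ and discard the $d$ observations with the largest $|X_j|$. For $v\in\mathcal V\cup\{0\}$, let
$$\hat F_v(z)=n^{-1}\sum_{j\text{ kept}}e^{zX_j+i\varepsilon v^\top Z_j},$$
and let $\hat z_v$ minimize $|\hat F_v|$ over $\mathbb D\cap n^{-1}(\mathbb Z+i\mathbb Z)$.
2. Set $\hat g=\pi/\mathrm{Im}\,\hat z_0$, $\hat L=\hat g\,\mathrm{Re}\,\hat z_0$, $\hat\omega=(1+e^{\hat L})^{-1}$ and $y_v=\hat g\,\mathrm{Im}(\hat z_0-\hat z_v)/\varepsilon$. Let $\hat\delta$ minimize $\max_{v\in\mathcal V}|v^\top\hat\delta-y_v|$.
3. Compute
$$\hat\gamma\in\arg\min_\gamma\{\tfrac12\gamma^\top\hat T\gamma-\hat\delta^\top\gamma+\lambda_n\|\gamma\|_1\},\qquad \hat\beta=\frac{\hat\gamma}{1-\hat\omega(1-\hat\omega)\hat\delta^\top\hat\gamma}.$$
4. With $\hat\Delta^2=\hat\delta^\top\hat\beta$, output $\hat\beta$ and
$$\hat G(z)=1\{\hat\beta^\top(z-\bar Z)\ge(\tfrac12-\hat\omega)\hat\Delta^2+\hat L\}.$$

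We use two versions. The *coordinate version* takes $\mathcal V=\{e_1,\dots,e_p\}$ and $d=\lceil\log p\rceil$, and runs in polynomial time. The *net version* takes $d=\lceil s\log p\rceil$ and lets $\mathcal V$ be a union of $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, with $|\mathcal V|\le(5p)^s$. In both versions $|\mathcal V|\le e^{3d}$.

**Remark 1.** The EM update of [7] cannot simply be retained. Let $p=1$ and $\omega=1/2$, with centers $\pm m$, $m>1$, and with $W$ uniform on $[-1,1]$. Started at the truth, population EM replaces $m$ by $\mathbb E[Z\tanh(3mZ)]<\mathbb E|Z|=m$. So the truth is not a fixed point.

## 3. Theoretical Analysis

Fix $\omega_0\in(0,1/2)$, $M>1$, $H>3$, $B>1$ and $0<\Delta_0<\Delta_1$. Put
$$r=\frac{\omega_0}{1-\omega_0},\qquad L_0=\log(1/r).$$
For $\vartheta>0$, let $\Theta(s,\vartheta)$ consist of the parameters that satisfy, for all $w\neq0$,
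$$\begin{gathered}\|\beta\|_0\le s,\qquad \omega_0\le\omega\le1-\omega_0,\qquad \Delta_0\le\Delta\le\Delta_1,\\ M^{-1}I\preceq\Sigma\preceq MI,\qquad \mathbb E(w^\top W)^4\le H\|w\|_\Sigma^4,\end{gathered}\tag{3.1}$$
and
$$\mathbb E\exp\Big(\vartheta L_0\,\frac{|w^\top W|}{\Delta\|w\|_\Sigma}\Big)\le B.\tag{3.2}$$
Unless stated otherwise, constants may depend on the fixed quantities, and $o(1)$ terms are uniform over the parameter space.

### 3.1. Upper bounds

We use the following conditions.

**(C1)** $n,p\to\infty$, $s^2\log p=o(n)$, $\log^5p=O(n)$, and $2\le s\le p^{1-c_0}$ for a constant $c_0>0$.

**(C2)** $\Delta_0\ge C_0$, where $C_0$ is a sufficiently large constant depending only on $(\omega_0,M,H,B,\vartheta)$.

**(C3)** Every two-dimensional orthogonal projection of $W$ has a density bounded by $Ae^{-\|x\|/A}$, for a constant $A$.

Condition (C1) is assumed throughout the paper. The sparsity requirement in (C1) and a condition of the form (C2) are also imposed in [7]. Condition (C3) is needed only for statements about clustering rules.

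The analysis rests on two lemmas. The first controls the empirical roots.

**Lemma 3.1.** *Fix a pilot. Suppose that, for some $q\in(1,2]$ and $\kappa>0$, and for all $\|v\|\le1$:*

- *(A1) $g\in[1/2,2]$, $|u_0-u^\top\mu|\le3$ and $|z_v-(\ell+i\pi)|\le\rho/2$;*
- *(A2) $\mathbb Ee^{a|u^\top W|}\le B$ for a number $a\ge q(|\ell|+\rho)$ with $a=O(1)$;*
- *(A3) $|N_v|\ge\kappa$ on $\mathbb D$.*

*Let $m=\min\{2,ag/|L|\}$, so that $m\ge q$. In either version of Algorithm 1, with probability $1-o(1)$, every $v\in\mathcal V\cup\{0\}$ satisfies*
$$|\hat z_v-z_v|\le\frac{3|\hat F_v(z_v)|}{|F_v'(z_v)|}+\frac Cn\le C(d/n)^{1-1/m}.$$

The second passes from $\delta$ to $\beta$ by a standard argument.

**Lemma 3.2.** *Let $\sqrt{s\log p/n}\le\psi\to0$, and suppose that $\|\hat\delta-\delta\|_{(s)}+|\hat\omega-\omega|\le\psi$ with probability $1-o(1)$. Take $\lambda_n=C_1\psi/\sqrt s$ with $C_1$ large. Then, with probability $1-o(1)$,*
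$$\|\hat\beta-\beta\|+|\hat\Delta^2-\Delta^2|+|\hat\beta^\top(\bar Z-\bar\mu)|\le C\psi .$$
*The constants depend only on $M$, $\Delta_1$ and a bound on the sub-exponential norms of the one-dimensional projections of $W$.*

The full procedure starts from the pilot of Section 3.2. If $\vartheta>2$, it runs the coordinate version once. If $1<\vartheta\le2$, it runs the net version twice on separate folds, and the first run supplies the pilot for the second. The tuning parameters depend on the constants of the class and are specified in Section 5.3.

**Theorem 3.1.** *Let $\vartheta>1$ and assume (C1) and (C2). Uniformly over $\Theta(s,\vartheta)$, with probability $1-o(1)$,*
$$\mathrm{dist}(\hat\beta,\beta)\le C\psi_n,$$
*where $\psi_n$ is defined in (1.3). For $\vartheta>2$ the procedure runs in polynomial time.*

**Theorem 3.2.** *Under the conditions of Theorem 3.1, the following hold with probability $1-o(1)$.*

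1. *If $W$ satisfies (C3), then $\mathrm{dis}_\theta(\hat G)\le C\psi_n$.*
2. *If $W$ is Gaussian, then $\mathrm{err}(\hat G)-\mathrm{err}(G_\theta)\le C\psi_n^2$.*

**Remark 2.** Suppose that $\mathbb E\exp(\lambda|w^\top W|/\|w\|_\Sigma)\le B$ for a fixed $\lambda$ and all $w$. Every log-concave law has this property with universal constants. The kurtosis is then bounded, and (3.2) holds with $\vartheta=3$ once $\Delta_0\ge3L_0/\lambda$. A large constant separation therefore gives the estimation rate of CHIME for all such noise. At Gaussian noise the same procedure has excess error $O(s\log p/n)$.

### 3.2. Initialization

Call a pilot *$\tau$-good* if
$$\Delta\|u\|_\Sigma\le1+\tau,\qquad|u^\top\delta-1|\le\tau,\qquad|\ell-L|\le\tau,\qquad|u_0-u^\top\mu|\le3 .$$
We construct one from three folds.

1. Following [10], let $\hat P$ maximize $\mathrm{tr}(\hat TP)$ over $P\succeq0$ with $\mathrm{tr}P=1$ and $\sum_{j,k}|P_{jk}|\le s$.
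2. On the second fold, choose from an orthonormal eigenbasis of $\hat P$ the vector $\tilde u$ that maximizes $\tilde u^\top\hat T\tilde u$. Define provisional labels by $\tilde Y=1\{\tilde u^\top(Z-\bar Z)>0\}$.
3. On the third fold, let $\hat b$ estimate $\mathrm{Cov}(Z,\tilde Y)$ by paired differences, and let $\tilde\omega$ be the average of $\tilde Y$. Let $u$ minimize $u^\top\hat Tu-2u^\top\hat b$ subject to $\|u\|_1\le\sqrt{Ms}/\Delta_0$. Set $\ell=\log\{(1-\tilde\omega)/\tilde\omega\}$ and $u_0=u^\top\bar Z$.

**Proposition 3.1.** *Assume (C1) and (C2). With probability $1-o(1)$, after a possible exchange of labels, this pilot is $(C_2/\Delta_0)$-good. The constant $C_2$ depends only on $(\omega_0,M,H)$.*

### 3.3. Lower bounds

The lower bounds do not require (C2). We assume only that Gaussian noise satisfies (3.2) with room to spare:
$$B>\mathbb E\exp(\vartheta L_0|\xi|/\Delta_0),\qquad\xi\sim N(0,1).\tag{3.3}$$
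This follows from (C2) when $C_0$ is large.

**Theorem 3.3.** *Let $\vartheta>1$ and assume (C1) and (3.3). For all large $n$,*
$$\inf_{\hat\beta}\sup_{\theta\in\Theta(s,\vartheta)}\mathbb P_\theta\{\mathrm{dist}(\hat\beta,\beta)\ge c\psi_n\}\ge\tfrac12,\qquad \inf_{\hat G}\sup_{\theta\in\Theta(s,\vartheta)}\mathbb P_\theta\{\mathrm{dis}_\theta(\hat G)\ge c\psi_n\}\ge\tfrac12 .$$
*Both bounds remain valid on the subclass satisfying (C3), provided $A$ is a large enough constant.*

**Theorem 3.4.** *Assume (C1) and (3.3).*

1. *If $\vartheta<1$, then $\Theta(2,\vartheta)$ contains two parameters with the same law of $Z$ and with non-parallel discriminant vectors.*
2. *If $\vartheta=1$, then for all large $n$,*
$$\inf_{\hat\beta}\sup_{\theta\in\Theta(2,1)}\mathbb P_\theta\{\mathrm{dist}(\hat\beta,\beta)\ge c/\log n\}\ge\tfrac13 .$$

**Remark 3.** If the labels are observed, the class means estimate every coordinate of $\delta$ to within $C\sqrt{\log p/n}$. Lemma 3.2 then gives the rate $\sqrt{s\log p/n}$ for every $\vartheta>0$. Under (C1) and (C2), unlabeled data attain this rate if and only if $\vartheta\ge2$.

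**Remark 4.** Two questions are left open. We have no matching upper bound at $\vartheta=1$. For $1<\vartheta\le2$ our procedure searches over $p^{O(s)}$ directions, and we do not know whether $\psi_n$ can be attained in polynomial time.

## 4. Weakly Separated Mixtures

Some condition like (C2) is needed for global identifiability. Without it, $W$ could contain an independent two-point component that can be exchanged with $Y\delta$. We now show that weak separation is very costly even locally, and even when the noise is almost Gaussian.

Fix $\omega_*\in(0,1/2]$ and $\Delta_*\in(0,1]$, and put $L_*=\log\{(1-\omega_*)/\omega_*\}$. Let $r_n\to0$ with $r_n/\sqrt{s\log p/n}\to\infty$. Let $\mathcal N_n$ consist of the parameters such that
$$\|\beta\|_0\le s,\qquad|\omega-\omega_*|+\|\mu\|+\|\delta-\Delta_*e_1\|\le r_n,$$
and such that $W$ can be coupled with $\xi\sim N(0,I)$ so that $\|W-\xi\|\le r_n$ almost surely. Define
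$$\mathcal K=\frac{1}{\sqrt{\omega_*(1-\omega_*)}}\exp\Big(\frac{\pi^2+L_*^2}{2\Delta_*^2}\Big).$$

**Theorem 4.1.** *Assume (C1). There are constants $c,C$, depending only on $c_0$, such that for all large $n$,*
$$\inf_{\hat\beta}\sup_{\theta\in\mathcal N_n}\mathbb P_\theta\Big\{\|\hat\beta-\beta\|\ge c\,\mathcal K\sqrt{s\log p/n}\Big\}\ge\tfrac12 .$$
*Conversely, the coordinate version of Algorithm 1, with pilot $(e_1/\Delta_*,L_*,0)$ and suitable tuning, satisfies $\|\hat\beta-\beta\|\le C\mathcal K\sqrt{s\log p/n}$ with probability $1-o(1)$, uniformly over $\mathcal N_n$.*

## 5. Proofs

We first record a standard concentration bound. By (3.1) and (3.2), $w^\top(Z-\bar\mu)$ has sub-exponential norm at most $C\|w\|$. Truncate such variables at $C\|w\|\log(np)$, apply Bernstein's inequality, and use $\log^5p=O(n)$. For fixed unit vectors $w,w'$, this gives
$$|w^\top(\bar Z-\bar\mu)|+|w^\top(\hat T-T)w'|\le C\sqrt{\log p/n}\tag{5.1}$$
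with probability at least $1-p^{-3}$. The same holds when $w'^\top Z$ is replaced by a bounded function of $Z$. We apply (5.1) to $O(p^2)$ pairs in total, each chosen independently of the fold in question.

### 5.1. Proof of Lemma 3.1

Put $x=d/n$ and $E_v=\hat F_v-F_v$. By (A1) and (A2), $\mathbb Ee^{a|X|}\le B':=Be^{5a}$. Let $t=a^{-1}\log(e^2B'/x)$, so that $\mathbb P(|X|>t)\le x/e^2$. The probability that at least $d$ observations have $|X_j|>t$ is at most $\binom nd(x/e^2)^d\le e^{-d}$. We work on the complementary event, on which every kept observation has $|X_j|\le t$.

*Pointwise error.* Let $|\mathrm{Re}\,z|\le a/k$ with $k\ge q$, and put $b=e^{at/k}\le Cx^{-1/k}$. Compare $\hat F_v(z)$ with the average of
$$e^{zX_j+i\varepsilon v^\top Z_j}1\{|X_j|\le t\}.$$
The two differ by at most $bx$. The bias of the average is at most $B'e^{-at(1-1/k)}\le Cx^{1-1/k}$. Apply Bernstein's inequality to its real and imaginary parts. For $y\ge d$, outside an event of probability $4e^{-y}$,
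$$|E_v(z)|\le2\sigma(z)\sqrt{y/n}+C(y/d)x^{1-1/k},\qquad\sigma^2(z)=\mathbb Ee^{2(\mathrm{Re}\,z)X}1\{|X|\le t\}.\tag{5.2}$$
If $k\le2$, then $\sigma^2(z)\le B'b^{2-k}$, and the first term is absorbed by the second.

We have $F_v(z_v)=0$ and $|\mathrm{Re}\,z_v|=|L|/g\le a/m$. Taking $k=m$ and $y=4d$ gives, with probability $1-o(1)$,
$$\max_v|\hat F_v(z_v)|\le Cx^{1-1/m}.\tag{5.3}$$

*Uniform error.* On $\mathbb D$ we have $|\hat F_v'|\le te^{at/q}\le C/x$ and $|F_v'|\le C$. Apply (5.2) on an $x^2$-net of $\mathbb D$, with $k=q$ and $y=4d+4\log(1/x)$. With probability $1-o(1)$,
$$\max_v\sup_{\mathbb D}|E_v|\le Cx^{1-1/q}\log(1/x)=o(1).$$

*Location of the roots.* Write
$$Q_v(z):=\frac{\hat F_v(z)-\hat F_v(z_v)}{z-z_v}=\frac{F_v(z)}{z-z_v}+\frac{E_v(z)-E_v(z_v)}{z-z_v}.$$
The last term is analytic, and $z_v$ is at distance at least $\rho/2$ from the boundary of $\mathbb D$. By the maximum principle, this term is $o(1)$ uniformly on $\mathbb D$. Also $|g(z-z_v)|\le3<2\pi$ on $\mathbb D$. Hence (2.1) and (A3) give $c\le|Q_v|\le C$ there.

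Comparing $\hat z_v$ with a grid point within $1/n$ of $z_v$ shows that $|\hat F_v(\hat z_v)|\le|\hat F_v(z_v)|+C/n$. Therefore
$$|Q_v(\hat z_v)|\,|\hat z_v-z_v|\le2|\hat F_v(z_v)|+C/n .$$
It follows that $\hat z_v-z_v=o(1)$ uniformly, and hence that $Q_v(\hat z_v)=F_v'(z_v)+o(1)$. Together with (5.3), this proves both inequalities. ∎

We also record how these errors pass through Step 2. Let $\mathsf e=\max_v|\hat z_v-z_v|=o(1)$. Since $\mathrm{Im}\,z_0=\pi/g$ and $|d\omega/dL|\le e^{-|L|}$, we have, with absolute constants,
$$|\hat L-L|\le C(1+|L|)\mathsf e,\qquad|\hat\omega-\omega|\le C\mathsf e,\qquad|y_v-v^\top\delta|\le C(\varepsilon^{-1}+\|\delta\|)\mathsf e.\tag{5.4}$$
The error $\|\hat\delta-\delta\|_{(s)}$ is at most $\sqrt s\max_v|y_v-v^\top\delta|$ in the coordinate version. It is at most $4\max_v|y_v-v^\top\delta|$ in the net version.

### 5.2. Proofs of Lemma 3.2 and Proposition 3.1

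*Proof of Lemma 3.2.* The vector
$$\gamma=T^{-1}\delta=\frac{\beta}{1+\omega(1-\omega)\Delta^2}\tag{5.5}$$
is $s$-sparse and has bounded norm. By (5.1), $\zeta=\hat\delta-\hat T\gamma$ satisfies $\|\zeta\|_{(s)}\le C\psi\le\lambda_n\sqrt s/2$. For every $h$,
$$|h^\top\zeta|\le\|\zeta\|_{(s)}(\|h\|+\|h\|_1/\sqrt s),\qquad\|\gamma+h\|_1-\|\gamma\|_1\ge\|h\|_1-2\sqrt s\|h\|.$$
So the objective in Step 3 at $\gamma+h$, minus its value at $\gamma$, is at least
$$\tfrac12h^\top\hat Th+\tfrac12\lambda_n(\|h\|_1-5\sqrt s\|h\|).$$

If this expression is nonpositive, then $\|h\|_1\le5\sqrt s\|h\|$. By (5.1) and (C1), we then have $h^\top\hat Th\ge\|h\|^2/(2M)$, and so $\|h\|\le10M\lambda_n\sqrt s$. Thus a minimizer exists, and
$$\|\hat\gamma-\gamma\|\le C\psi,\qquad\|\hat\gamma\|_1\le C\sqrt s .$$
These bounds imply $|\hat\delta^\top\hat\gamma-\delta^\top\gamma|\le C\psi$ and $|\hat\gamma^\top(\bar Z-\bar\mu)|\le C\psi$. Finally,
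$$1-\omega(1-\omega)\delta^\top\gamma=\{1+\omega(1-\omega)\Delta^2\}^{-1}$$
is bounded away from zero, and the lemma follows. ∎

*Proof of Proposition 3.1.* Here $C$ depends only on $(\omega_0,M,H)$. The matrix $\beta\beta^\top/\|\beta\|^2$ is feasible in the first step, and $\|\beta\|^2\le M\Delta^2$. By (5.1) and (C1),
$$\mathrm{tr}(T\hat P)\ge\omega(1-\omega)\Delta^2/M-o(1).$$
The left side is a weighted average of the variances along the eigenvectors of $\hat P$. By (5.1) on the second fold, $\tilde u^\top T\tilde u$ obeys the same lower bound. Since $\tilde u^\top T\tilde u\le M+\omega(1-\omega)(\tilde u^\top\delta)^2$, condition (C2) gives $(\tilde u^\top\delta)^2\ge\Delta^2/(2M)$.

Choose the labels so that $\tilde u^\top\delta>0$. Conditionally on the first two folds, the fourth-moment bound yields
$$\mathbb P(\tilde Y\ne Y)\le\mathbb P\big(|\tilde u^\top W|\ge\omega_0\tilde u^\top\delta/2\big)\le C/\Delta^4 .$$
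In particular, $|\ell-L|\le C/\Delta^4$ with probability $1-o(1)$.

By (5.1), the vector $u$ minimizes $\mathrm{Var}(\tilde Y-u^\top Z)$ over the $\ell_1$ ball, up to $o(1)$. That ball contains $\beta/\Delta^2$, and $\mathrm{Var}(Y-\beta^\top Z/\Delta^2)=\Delta^{-2}$. Two applications of the triangle inequality in $L^2$ give
$$\omega(1-\omega)(1-u^\top\delta)^2+\|u\|_\Sigma^2=\mathrm{Var}(Y-u^\top Z)\le(\Delta^{-1}+C\Delta^{-2})^2 .$$
This proves the two requirements on $u$. Lastly, $u_0-u^\top\mu=\omega u^\top\delta+o(1)$. ∎

### 5.3. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $q=2$ if $\vartheta>2$, and $q=(1+\vartheta)/2$ otherwise. Choose $\rho\in(0,1]$ with $q(L_0+3\rho)\le\vartheta L_0$. We first check (A1)–(A3) for a $\tau$-good pilot with $\tau\le\tau_0$, where $\tau_0$ is a small constant depending only on $(\omega_0,\vartheta)$.

Take $a=\vartheta L_0/(\Delta\|u\|_\Sigma)$. Since $g\le\Delta\|u\|_\Sigma\le1+\tau$, we have $q(|\ell|+\rho)\le a\le2\vartheta L_0$. Thus (3.2) gives (A2). Condition (A1) holds if $\tau_0$ is small and $\varepsilon\le\rho/(8\sqrt M\Delta_1)$.

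For (A3), let $z\in\mathbb D$ and $h>0$. The inequalities of Hölder and Chebyshev give
$$\mathbb E|e^{zu^\top W}-1|\le e^{|z|h}-1+(1+B^{1/q})\{2/(h\Delta_0)\}^{2(1-1/q)} .$$
This is at most $1/4$ if we choose $h$ small and then $C_0$ large. With $q^*=q/(q-1)\ge2$, we also have
$$|N_v(z)-N_0(z)|\le B^{1/q}\big(2^{q^*-2}\varepsilon^2M\big)^{1/q^*}\le1/4$$
for a small constant $\varepsilon$. So (A3) holds with $\kappa=1/2$. The exponent in Lemma 3.1 satisfies
$$m\ge\min\{2,\ \vartheta(1-\tau)/(1+\tau)\}.\tag{5.6}$$
Enlarge $C_0$ so that $C_2/C_0\le\tau_0$. Proposition 3.1 then supplies such a pilot.

If $\vartheta>2$, then $m=2$. Lemma 3.1 and (5.4) show that the coordinate version satisfies the hypothesis of Lemma 3.2 with $\psi=C\sqrt{s\log p/n}$. With the penalty prescribed by that lemma, the claim follows.

If $1<\vartheta\le2$, put $x=s\log p/n$. The first run of the net version satisfies Lemma 3.2 with $\psi=Cx^{1-1/q}$. From its output, form the new pilot
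$$u=\hat\beta/\hat\Delta^2,\qquad\ell=\hat L,\qquad u_0=u^\top\bar Z.$$
This pilot is $\tau$-good with $\tau=Cx^{1-1/q}$. By (5.6), the root errors in the second run are at most
$$Cx^{1-1/\vartheta}e^{C\tau\log(1/x)}\le C'x^{1-1/\vartheta}.$$
Now apply (5.4) and Lemma 3.2 with $\psi=C\psi_n$. ∎

*Proof of Theorem 3.2.* Fisher's rule thresholds the score
$$U(z)=\beta^\top(z-\bar\mu)-(\tfrac12-\omega)\Delta^2-L$$
at zero. After aligning the labels, the estimated score differs from $U(z)$ by $h^\top(z-\bar\mu)+h_0$, where $\|h\|+|h_0|\le C\psi_n$.

Let $(x_1,x_2)$ be orthonormal coordinates of $W$ in a plane containing $\beta$ and $h$, with the first axis along $\beta$. Given $Y$, we have $U(Z)=\|\beta\|(x_1-t_Y)$, where $\|\beta\|\asymp1$ and $t_Y=O(1)$. The two rules can disagree only if
$$|x_1-t_Y|\le C\psi_n(1+|x_2|).$$
Under (C3), this event has probability $O(\psi_n)$.

For Gaussian noise, (C3) holds and $|2\mathbb P(Y=1\mid Z)-1|\le|U(Z)|$. The excess error is at most the integral of $|U(Z)|$ over the same event, which is $O(\psi_n^2)$. ∎

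### 5.4. A family of nearly identical mixtures

Theorems 3.3 and 3.4 use the same construction. Set $\omega=\omega_0$ and fix $D\in(\Delta_0,\Delta_1)$. Take an even density $\varphi$ on $\mathbb R$, a number $\eta>0$, and summable positive weights $\alpha_0=1,\alpha_1,\dots,\alpha_K$, where $K\le\infty$. Let $Sf(y)=f(y-\eta)$, and define
$$f_0=\varphi,\qquad f_k=(\alpha_k+r\alpha_{k-1})\varphi-rSf_{k-1}\quad(1\le k\le K).\tag{5.7}$$
Both $\alpha_k$ and $f_k$ are zero for other indices. Induction on $k$ gives
$$h_k:=f_k-\alpha_k\varphi=\sum_{j<k}(-1)^{k-1-j}r^{k-j}\alpha_j\,S^{k-1-j}(1-S)\varphi\qquad(k\le K).\tag{5.8}$$
In particular, $\int f_k=\alpha_k$.

Write $f_k=f_k^+-f_k^-$ for the decomposition into positive and negative parts. Let $(J,V)$ have density $f_k^+(y)/\Gamma$ at $(k,y)$, where $\Gamma=\sum_k\int f_k^+\ge1$. For a unit vector $v\perp e_1$, put
$$W^\circ=(DJ+\xi_1)e_1+Vv+\xi_\perp .$$
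Here $\xi_1$ is standard normal, $\xi_\perp$ is standard normal on $\{e_1,v\}^\perp$, and both are independent of each other and of $(J,V)$. Define $\theta_v$ by
$$\mu=\mathbb EW^\circ,\qquad W=W^\circ-\mu,\qquad\delta=De_1+\eta v .$$

Under $\theta_v$,
$$Z=(DJ'+\xi_1)e_1+V'v+\xi_\perp,\qquad(J',V')=(J+Y,\ V+\eta Y).\tag{5.9}$$
Put $\bar\alpha_k=\alpha_k+r\alpha_{k-1}$. By (5.7), the density of $(J',V')$ is
$$p_k=\frac{1-\omega}{\Gamma}(f_k^++rSf_{k-1}^+)=\frac{1-\omega}{\Gamma}(\bar\alpha_k\varphi+R_k),$$
where
$$R_k=f_k^-+rSf_{k-1}^-\quad(k\le K),\qquad R_{K+1}=r(Sf_K^+-\alpha_K\varphi).\tag{5.10}$$

We compare $p_k$ with the probability density
$$p_k^\circ=(1-\omega)\bar\alpha_k\varphi/\Gamma_0,\qquad\Gamma_0=\sum_k\alpha_k .$$
Under $p^\circ$, the variable $V'$ has density $\varphi$ and is independent of $J'$.

The parameters $\theta_v$ are images of one another under orthogonal maps fixing $e_1$. Their covariances equal the identity on $\{e_1,v\}^\perp$. Consequently
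$$\beta_v=b_1e_1+b_2v,\qquad G_{\theta_v}(z)=1\{\beta_v^\top z\ge b_0\},\tag{5.11}$$
where $b_0,b_1,b_2$ do not depend on $v$. Write $T_{jk}$ for the entries of $T$ in the basis $(e_1,v)$. By (5.5),
$$b_2=\{1+\omega(1-\omega)\Delta^2\}\,\frac{T_{11}\eta-T_{12}D}{T_{11}T_{22}-T_{12}^2}.\tag{5.12}$$

### 5.5. Proof of Theorem 3.3

Put $x=s\log p/n$, and suppose first that $1<\vartheta<2$. Let $\varphi$ be the standard normal density. Fix $\nu\in(r^{\vartheta-1},1)$ and a small $c_1\in(0,1]$, and set
$$K=\Big\lceil\frac{\log(1/x)}{\vartheta L_0}\Big\rceil,\qquad\eta=c_1r^{(\vartheta-1)K},\qquad\alpha_k=\eta\,r^k\nu^{k-K}\quad(1\le k\le K).$$
Then $\eta\asymp c_1\psi_n$ and $\alpha_K=c_1r^{\vartheta K}\le c_1x$. We may also write $\alpha_k=\eta'(r\nu)^k$ for $k\ge1$, where $\eta'=c_1(r^{\vartheta-1}/\nu)^K\ge\eta$ tends to zero exponentially in $K$. In Steps 1–3, the constants $C$ do not depend on $c_1$.

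*Step 1: the negative parts are small.* For large $n$ we have $K\eta\le1$. The mean value theorem gives
$$|S^j(1-S)\varphi(y)|\le\eta e^{2|y|}\varphi(y)\qquad(0\le j<K).$$
Moreover, $\sum_{j<k}r^{k-j}\alpha_j\le2r^k$. By (5.8),
$$|h_k|\le2\eta r^ke^{2|y|}\varphi=2\nu^{K-k}\alpha_ke^{2|y|}\varphi,\qquad f_k^+\le3\alpha_ke^{2|y|}\varphi\qquad(1\le k\le K).\tag{5.13}$$

Choose an integer $m\ge1$ with $\nu^m\le r\nu/2$. Since $(t-1)_+\le t^m$ for $t\ge0$, and $\alpha_k=\alpha_K(r\nu)^{k-K}$,
$$f_k^-\le\alpha_k\big(2\nu^{K-k}e^{2|y|}\big)^m\varphi\le C\alpha_K2^{k-K}e^{2m|y|}\varphi .$$
Together with (5.10) and (5.13), this gives
$$|R_k|\le C\alpha_K2^{k-K}e^{C|y|}\varphi\quad(0\le k\le K+1),\qquad0\le\Gamma-\Gamma_0\le C\alpha_K.\tag{5.14}$$

*Step 2: the observed laws are close.* Every $\bar\alpha_k$ with $0\le k\le K+1$ is at least $r\alpha_K$. By (5.14),
$$\chi^2(p\,\|\,p^\circ)\le2(\Gamma_0/\Gamma-1)^2+C\sum_k\int\frac{R_k^2}{\bar\alpha_k\varphi}\le C\alpha_K .$$
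Let $Q$ be the law of (5.9) when $(J',V')$ has density $p^\circ$. Since $\varphi$ is Gaussian, $Q$ does not depend on $v$. Data processing gives
$$\mathrm{KL}(\mathbb P_{\theta_v}\|Q)\le Cc_1x.\tag{5.15}$$

*Step 3: the parameters belong to the class.* Given $J=0$, the vector $W^\circ$ is standard normal. By (5.13), the event $J\ge1$ contributes $O(\eta')$ to every directional moment of order at most four. Hence
$$\|\mu\|+\|\Sigma-I\|_{\mathrm{op}}+|\Delta-D|=O(\eta').$$
Thus (3.1) holds for large $n$ whenever $v$ is $(s-1)$-sparse.

To check (3.2), normalize $w$ by $\Delta\|w\|_\Sigma=1$, so that $D\|w\|=1+O(\eta')$. The contribution of $J=0$ to $\mathbb E\exp(\vartheta L_0|w^\top W|)$ is at most the right side of (3.3), plus $o(1)$. By (5.13) and $K\eta'\to0$, the contribution of $J=k\ge1$ is at most
$$C\alpha_kr^{-\vartheta k}=Cc_1(r^{\vartheta-1}/\nu)^{K-k}.$$
These terms sum to at most $Cc_1$. So (3.2) holds if $c_1$ is small.

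By (5.13), the law of $W$ is dominated by the measure
$$C\sum_{k\ge0}r^k\sum_\pm N(Dke_1\pm2v-\mu,\ I).$$
Each two-dimensional marginal density is therefore bounded at a point $z$ by $C\sum_kr^k\exp\{-(\|z\|-Dk-3)_+^2/2\}$. This proves (C3) for a large constant $A$.

*Step 4: the targets are separated.* Under $p^\circ$, the variables $J'$ and $V'$ are uncorrelated. By (5.14),
$$T_{12}=O(K\alpha_K)=O(Kr^K\eta)=o(\eta).$$
Also $T_{22}\to1$ and $T_{11}\to1+\omega(1-\omega)D^2$. Hence (5.12) gives $b_2\asymp\eta$. Furthermore, $b_1\to D$ and $b_0=O(1)$.

By the constant-weight Varshamov–Gilbert bound [18, Lemma 4.10] and (C1), there is a set $\mathcal U$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, with pairwise distances at least $1/2$ and $\log|\mathcal U|\ge cs\log p$. For distinct $v,v'\in\mathcal U$, equation (5.11) gives $\mathrm{dist}(\beta_v,\beta_{v'})\ge c\eta$.

For the second loss, define the pseudometric
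$$d_0(G,G')=\min\{\mathbb P(G(\xi)\ne G'(\xi)),\ \mathbb P(G(\xi)=G'(\xi))\},\qquad\xi\sim N(0,I).$$
The event $J=Y=0$ has probability at least $1/4$, and on it $Z$ is standard normal. Thus $\mathrm{dis}_{\theta_v}(G)\ge d_0(G,G_{\theta_v})/4$.

The half-spaces defining $G_{\theta_v}$ and $G_{\theta_{v'}}$ have the same bounded offset $t$. Their unit normals are $\sqrt{1-h^2}\,e\pm he'$, for orthonormal $e,e'$ and some $h\asymp\eta$. Up to a null set, the rules disagree exactly when
$$|\sqrt{1-h^2}\,e^\top\xi-t|<h|e'^\top\xi|.$$
This event has probability of order $\eta$. Hence $d_0(G_{\theta_v},G_{\theta_{v'}})\ge c\eta$.

*Step 5: conclusion.* By Fano's inequality and (5.15), every procedure that tries to identify $v\in\mathcal U$ has worst-case error probability at least
$$1-\frac{Cc_1s\log p+\log2}{\log|\mathcal U|}.$$
This exceeds $1/2$ for small $c_1$ and large $n$. The separation in Step 4 yields both bounds.

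For $\vartheta\ge2$, a Gaussian subfamily suffices, as in [7]. Take $W\sim N(0,I)$, $\mu=0$ and $\delta=De_1+\eta v$, with $\eta=c_1\sqrt x$. The divergence from the mixture with $\delta=De_1$ is at most $\eta^2/2$. Equation (5.11) holds with $b_1=D$ and $b_2=\eta$, so the separation and Fano arguments apply unchanged. ∎

### 5.6. Proof of Theorem 3.4

Use the construction of Section 5.4 with $v=\pm e_2$. Take $\varphi(y)$ proportional to $e^{-y^2/2}$ for $|y|\le\Lambda$, and to $e^{-\Lambda|y|+\Lambda^2/2}$ otherwise.

Choose $\Lambda>2\vartheta L_0\sqrt M/\Delta_0$ so large that the noise obtained from $J=0$ alone, with $\delta=De_1$, satisfies the noise constraints in (3.1) and (3.2) with a fixed margin. This is possible by (3.3) and dominated convergence. Since $\log\varphi$ is $\Lambda$-Lipschitz, (5.8) gives
$$|h_k|\le(e^{\Lambda\eta}-1)\,\varphi\sum_{j<k}(re^{\Lambda\eta})^{k-j}\alpha_j.\tag{5.16}$$

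*Part 1.* Choose $\nu\in(r,r^\vartheta)$, $K=\infty$, and $\alpha_k=c_1\nu^k$ for $k\ge1$. If $\eta$ is a small enough multiple of $c_1$, then (5.16) gives $|h_k|\le\alpha_k\varphi$. Thus $0\le f_k\le2\alpha_k\varphi$.

The event $J\ge1$ changes the directional moments of order at most four by $O(c_1)$. As in Step 3 above, its contribution to (3.2) is at most
$$Cc_1\sum_{k\ge1}\nu^kr^{-\vartheta k(1+Cc_1)}=O(c_1).$$
So both parameters belong to $\Theta(2,\vartheta)$ when $c_1$ is small.

All the $R_k$ vanish, and hence $p=p^\circ$. Because $\varphi$ is even, (5.9) has the same law for $v=e_2$ and $v=-e_2$. The matrix $T$ is diagonal, so $b_1,b_2>0$ by (5.5). The two discriminant vectors $b_1e_1\pm b_2e_2$ are not parallel.

*Part 2.* Take $K=\lceil2\log n/L_0\rceil$, $\eta=c_2/K$, and $\alpha_k=c_1r^k/K$ for $1\le k\le K$. By (5.16), $|h_k|\le C\eta r^k\varphi\le\alpha_k\varphi$ when $c_2$ is a small enough multiple of $c_1$.

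The moments now change by $O(1/K)$. The contribution of $J\ge1$ to (3.2) is at most
$$C\sum_{k=1}^K\alpha_kr^{-k(1+C/K)}\le Cc_1 .$$
Both parameters therefore lie in $\Theta(2,1)$ for small $c_1$ and large $n$.

The densities $p$ and $p^\circ$ differ only at $k=K+1$, which has mass at most $r^K\le n^{-2}$. The two laws of the sample thus have total variation distance $O(1/n)$. Since $T_{12}=O(Kr^K)=o(\eta)$, equation (5.12) gives $b_2\asymp\eta\asymp1/\log n$, while $b_1\to D$. The two-point testing bound completes the proof. ∎

### 5.7. Proof of Theorem 4.1

*Lower bound.* We use the semiparametric device of projecting a score away from the nuisance directions [3]. Put $x=s\log p/n$, take $\omega=\omega_*$, and let $\mathcal U$ be as in Section 5.5. For a bounded function $h$ and $v\in\mathcal U$, let
$$Z=\xi+\eta h(\xi_1)v+Y(\Delta_*e_1+\eta v),\qquad\xi\sim N(0,I),\qquad\eta=c_1\mathcal K\sqrt x .$$
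Center the noise by moving its mean into $\mu$. The discriminant vector lies in the span of $e_1$ and $v$, so this parameter belongs to $\mathcal N_n$ for large $n$.

Let $Q$ be the law of $Z$ at $\eta=0$. Put $R=Y+h(\xi_1)$, and let $R'$ be a conditionally independent copy of $R$ given $Z_1=\xi_1+\Delta_*Y$. A Gaussian integration gives
$$\chi^2(\mathbb P_v\|Q)=\mathbb Ee^{\eta^2RR'}-1=\eta^2I(h)+O_h(\eta^4),\qquad I(h)=\mathbb E\big(\mathbb E[R\mid Z_1]^2\big).$$

By Hilbert space duality, $\inf_hI(h)$ is the supremum of $\{\mathbb EYf(Z_1)\}^2/\mathbb Ef(Z_1)^2$ over nonzero square-integrable $f$ with $\mathbb E[f(Z_1)\mid\xi_1]=0$. This constraint says that $f(y+\Delta_*)=-e^{L_*}f(y)$ almost everywhere. Under it,
$$\mathbb EYf(Z_1)=-(1-\omega)\mathbb Ef(\xi_1),\qquad\mathbb Ef(Z_1)^2=\frac{1-\omega}{\omega}\mathbb Ef(\xi_1)^2 .$$

Put $\tau=L_*/\Delta_*$ and write $f(y)=e^{\tau y}f_0(y)$. Then $f_0(y+\Delta_*)=-f_0(y)$, and the ratio equals
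$$\omega(1-\omega)e^{-\tau^2}\,\frac{\{\mathbb Ef_0(\xi_1+\tau)\}^2}{\mathbb Ef_0(\xi_1+2\tau)^2}.$$
Expand $f_0(y)=\sum_{k\text{ odd}}a_ke^{i\pi ky/\Delta_*}$. By Cauchy–Schwarz and $\Delta_*\le1$, the numerator is at most $3e^{-\pi^2/\Delta_*^2}\sum|a_k|^2$. By Poisson summation, the $\Delta_*$-periodized normal density is at least $1/(2\Delta_*)$. The denominator is therefore at least $\frac12\sum|a_k|^2$.

It follows that $\inf_hI(h)\le6/\mathcal K^2$. Fix a bounded $h$ with $I(h)\le7/\mathcal K^2$. Then $\mathrm{KL}(\mathbb P_v\|Q)\le8c_1^2x$ for large $n$.

Equations (5.11) and (5.12) hold with $D=\Delta_*$. Here $T_{11}\ge1$, $T_{22}\to1$ and $|T_{12}|\le\eta\sqrt{T_{11}I(h)}$. Since $I(h)<1/100$, we obtain $b_2\ge\eta/2$ for large $n$. Fano's inequality gives the lower bound, with $c_1$ depending only on $c_0$.

*Upper bound.* Take $\rho=1$, $\varepsilon=1/4$, $q=2$ and $a=3(L_*+1)$. Uniformly over $\mathcal N_n$, $z\in\mathbb D$ and $\|v\|\le1$, we have $g=1+o(1)$ and
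$$N_v(z)=\exp\Big(\frac{z^2}{2\Delta_*^2}+\frac{i\varepsilon zv_1}{\Delta_*}-\frac{\varepsilon^2\|v\|^2}{2}\Big)+o(1).$$
Thus (A1)–(A3) hold with constants depending on $(\omega_*,\Delta_*)$.

Substitute $z_v=L_*+i\pi-i\varepsilon v_1\Delta_*+o(1)$. From (2.1) and a direct computation,
$$|F_v'(z_v)|\ge(1-\omega_*)\exp\Big(\frac{L_*^2-\pi^2}{2\Delta_*^2}-\frac1{32}\Big)-o(1),\qquad\sigma^2(z_v)\le\frac{1-\omega_*}{\omega_*}e^{2L_*^2/\Delta_*^2}+o(1).$$
Hence $\sigma(z_v)/|F_v'(z_v)|\le2\mathcal K$ for large $n$.

Apply (5.2) with $k=3$ and $y=4d$. Its second term is $O((d/n)^{2/3})=o(\sqrt{d/n})$. The first inequality of Lemma 3.1 now gives
$$\max_v|\hat z_v-z_v|\le C\mathcal K\sqrt{\log p/n}$$
with an absolute constant $C$. On $\mathcal N_n$, the constants in (5.4) and Lemma 3.2 are also absolute. Applying that lemma with $\psi=C\mathcal K\sqrt x$ finishes the proof. ∎
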